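# Sums Versus Scans: A Linear Lower Bound on the State of Finite-Precision Polynomial Mixers

Claude

*Autonomous unpublished manuscript*

| Token mixer | Deciding Dominant Line on every input | Probability of missing a planted line |
|---|---|---|
| Recurrent scans | $O(\log n)$ bits, two scans | $e^{-\Omega(n)}$, one scan |
| PoM with $m\le 2n$ channels in total | $m=\Theta(n)$ | $e^{-\Theta(m)}$ at best |
| PoM after a local layer of window 3 | not studied | $e^{-\Omega(n)}$ with $m=1$ |

**Table 1. Summary of results.** The input has $n$ tokens, and each channel has $\Theta(\log n)$ bits of precision (Sec. 3.1). The last column assumes a fixed inlier rate and a false-alarm probability of at most $1/2$, and omits constant factors.

## Abstract

The Polynomial Mixer (PoM) replaces self-attention by a sum of token features. This paper shows that its universality cannot be made efficient, even on tasks that ignore token order and need almost no communication. Given $n$ points in the plane over a prime field of size about $n^4$, the task is to decide whether one point accounts for more than half of them, or one line for at least 90%. Two recurrent scans with $O(\log n)$ bits of memory decide this exactly. We prove that a PoM network with $O(\log n)$-bit precision that is correct on every input needs $\Omega(n)$ state channels, summed over its layers, and that this is optimal. The bound allows any depth, degree, feed-forward layers and positional encodings. It covers exact fixed-point sums with global, causal and anti-causal masks, and also real-valued global sums that are rounded once. For a planted line in random data, we determine the best error exponent up to a constant factor. It is attained by reading a subsample of the tokens.

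## 1. Introduction

> *The rotten apple spoils his companion.*
> Benjamin Franklin, *Poor Richard's Almanack*

Linear-time token mixers pass information through a small state. Recurrent models update this state along a scan. The Polynomial Mixer of Picard et al. [1] obtains it by adding up polynomial features of the tokens, so it needs no scan order. Its theoretical support is a universal approximation theorem in the style of Yun et al. [2]. That argument uses a *contextual mapping*, in which the state identifies the entire input, and it gives no bound on the size or precision of the state.

In this paper, we ask whether the theorem has an efficient version. No mixer with a small finite-precision state can solve a task that moves many bits from one half of the sequence to the other. It would also be unfair to test an order-free mixer on a task about order. The natural hope is therefore that a deep PoM network with a small state solves every *permutation-invariant* task that a few small-memory scans can solve.

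We show that this hope fails as badly as it can. Our example is line fitting with outliers over a finite field. A scan can pair two tokens, vote for the line through them, and forget both. A sum can always be undone, so it cannot forget in this way. We turn this observation into a lower bound: up to a constant factor, the best PoM network is the one that copies the whole input into its state.

Our contributions are:

- We exhibit a total, permutation-invariant Boolean function that two scans compute with $O(\log n)$ bits. PoM networks of logarithmic precision need $\Theta(n)$ channels to compute it on all inputs (Theorem 3.2).
- We prove a planting lemma that yields lower bounds for adaptive sums where communication complexity yields none (Lemma 3.4). It also separates communication from linear decision trees on histograms (Corollary 3.6).
- We show that on a planted line problem, such networks have, up to a constant factor, the error exponent of plain subsampling, even when randomized. One local layer of window three removes this limitation (Theorem 4.1 and Proposition 4.2).

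## 2. Related Work

We review lower bounds for pooling architectures, comparisons between streaming and sketching, and the sources of our techniques.

**Limits of Pooling.** PoM pools as Deep Sets do [3]. For a single pooling step, universality requires a state dimension that grows with the input size [4, 5]. Lower bounds for deep sub-quadratic models typically cut the sequence in two and count the bits that cross [6]. Such bounds apply equally to recurrent scans, so they cannot separate sums from scans.

**Streaming and Sketching.** Without positional encodings, a stack of global PoM layers is an adaptive linear sketch of the token histogram. Streaming algorithms that tolerate arbitrary deletions can be turned into linear sketches [7]. One-pass algorithms for total symmetric functions can be turned into summaries with a general merge operation [8]. For functions $f(x\oplus y)$, deterministic communication and adaptive parity queries are polynomially related [9].

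The closest earlier result is due to Kallaugher and Price [10]. They give promise problems that take $O(\log n)$ bits on restricted streams with deletions, and $\widetilde\Omega(n^{1/3})$ bits for one randomized linear sketch. Our main bound is for deterministic computation, but it concerns a total function, allows any number of adaptive rounds, and matches the input length. We know of no earlier separation with these properties. Section 4 also gives a bound of order $n^{1/3}$ against randomized adaptive sketches.

**Techniques.** The inability of reversible automata to forget underlies Nayak's entropy bound for an order-dependent language [11]. Our reversible sets are essentially the languages of unbounded-width permutation branching programs with one accepting vertex [12]. Hidden hyperplanes over finite fields separate unary from $k$-wise statistical queries [13]. Setting aside the edges of a branching program that reveal too much is an idea from time–space lower bounds for learning [14]. Our treatment of rounding adapts the comparison of leading bits in protocols for threshold gates [15].

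## 3. Method

We first define the networks (Sec. 3.1) and the task (Sec. 3.2). We then prove the lower bound (Sec. 3.3) and derive its consequences for cost (Sec. 3.4). Throughout, $\log$ has base 2 and $n$ is larger than an absolute constant.

### 3.1. Polymorphers as Summing Networks

**Polynomial Mixer.** On hidden tokens $z_1,\dots,z_n\in\mathbb R^d$, a mixer of degree $k$ and state dimension $D$ computes

$$
H=\sum_{j=1}^n\sum_{r=1}^k \alpha_r\odot h(W_hz_j)^r,\qquad \mathrm{PoM}(z)_i=W_o\,[\sigma(W_sz_i)\odot H].
$$

In the causal version, token $i$ receives the sum over $j\le i$. A *Polymorpher* alternates residual mixers with tokenwise feed-forward layers [1].

**Summing Networks.** We use only the additive form of $H$. In a *summing network*, token $i$ initially knows $i$ and its input $x_i$. In layer $\ell$, it emits a vector of $\mathbb R^{D_\ell}$ that is an arbitrary function of what it knows. It then receives the sum of the vectors emitted by all tokens (*global*), by tokens $j\le i$ (*causal*), or by tokens $j\ge i$ (*anti-causal*). At the end, one designated token outputs a bit.

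The *size* of the network is its total number of channels, $m=\sum_\ell D_\ell$. A Polymorpher of depth $L$ with these masks has size $LD$, whatever its degree, token width, feed-forward layers and positional encodings.

**Precision.** One exact real number can encode any finite input, so a precision assumption is necessary. A network has *precision $b$* if it is of one of two types.

- **(F) Fixed point.** Sums are exact, and the total of each channel over all tokens takes at most $2^b$ values as the input varies. This holds for $b$-bit fixed-point accumulators that do not overflow. The three masks may be mixed.
- **(R) Rounded.** All layers are global, and tokens emit arbitrary real numbers. Before a total is received, it passes through a monotone rounding map with at most $2^b$ values.

Rounding after every addition is not covered. We define the *budget* of the network by

$$
B=mb+1\ \text{ for type (F)},\qquad B=m(b+24\log n)+1\ \text{ for type (R)}.
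$$

### 3.2. The Dominant Line Task

Fix a prime $p$ with $n^4\le p\le 2n^4$, and let $V=\mathbb F_p^2$. A token is a point of $V$ and takes $O(\log n)$ bits. For $x\in V^n$, set $\mathrm{DL}(x)=1$ if

- more than $n/2$ tokens are equal, or
- at least $9n/10$ tokens lie on one line.

Otherwise set $\mathrm{DL}(x)=0$. This function is defined on all inputs and is permutation invariant. If $(t,y)$ is read as the phase $2\pi y/p$ observed at time $t$, a non-vertical line is a pure tone.

Three independent uniform points are collinear with probability at most $1/p^2+1/p$, counting coincidences. Hence, for uniform $x\in V^n$,

$$
\Pr[\text{some three tokens are collinear}]\le \binom n3\frac2p\le\frac1n. \tag{1}
$$

### 3.3. Theoretical Analysis

We first check that the task is easy without the restriction to sums. The algorithm nests two majority votes of Boyer and Moore [16], in their mergeable form [17].

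**Proposition 3.1 (Two scans suffice).** *$\mathrm{DL}$ is computed by two deterministic scans with $O(\log n)$ bits of memory. Either scan may be replaced by merging $O(\log n)$-bit summaries along any binary tree on the tokens.*

*Proof.* A *counter* is an item with a nonnegative integer weight. To merge two counters, add the weights if the items agree. Otherwise keep the heavier item, with the difference of the weights.

A summary consists of a point counter and a line counter. A single token has its own point with weight 1 and an arbitrary line with weight 0. To merge two summaries, first merge their point counters. If the points differ and have weights $c,c'$, cast $\min(c,c')$ votes for the line through them. Then merge these votes with the two line counters.

Let the final counters be $(u,c)$ and $(W,w)$. By induction over the merges:

- the tokens split into $c$ copies of $u$ and pairs of distinct points, each pair having voted for its line;
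- the votes split into $w$ votes for $W$ and pairs of different votes.

The second scan counts the tokens equal to $u$ and those on $W$, and accepts if either threshold is met. It never accepts wrongly.

A point held by more than $n/2$ tokens cannot be paired off completely, so it equals $u$. If there is no such point, then $c\le n/2$ and there are at least $n/4$ votes. A line containing at least $9n/10$ tokens receives all but at most $n/10<n/8$ of them. It has a strict majority, so it equals $W$. ∎

Our main result is that sums cannot imitate this algorithm.

**Theorem 3.2 (Linear state is necessary).** *Consider a summing network of type (F) or (R). Suppose that it rejects at least half of $V^n$ and accepts every input with at least $9n/10$ tokens on a line. Then*

$$
B\ \ge\ \tfrac1{21}\,n\log n .
$$

*In particular, computing $\mathrm{DL}$ at precision $O(\log n)$ requires size $\Omega(n)$. Size $2n$ and precision $\lceil\log p\rceil$ suffice.*

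The proof rests on one structural property. Consider a finite directed graph with levels $0,\dots,n$, one source at level $0$ and one sink at level $n$. Edges join consecutive levels and carry labels in $V$. Parallel edges are allowed, and every vertex lies on a source–sink path.

The graph is *reversible* if the edges leaving any vertex have distinct labels, and so do the edges entering any vertex. A set $C\subseteq V^n$ is *reversible* if it consists of the label sequences of the source–sink paths of such a graph. There is no bound on the number of vertices.

**Lemma 3.3 (Decomposition).** *For a network of type (F) or (R), the set $V^n$ has a partition into at most $2^B$ reversible sets, on each of which the output is constant.*

Let $W=\{(t,a_1t+a_0):t\in\mathbb F_p\}$, with $(a_0,a_1)$ uniform in $\mathbb F_p^2$. For $0<\varepsilon\le1$, put

$$
\lambda_W(v)=1-\varepsilon+\varepsilon p\,\mathbf 1[v\in W].
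$$

This is the density, relative to the uniform law, of a token drawn from $W$ with probability $\varepsilon$ and from $V$ otherwise. The next lemma plants $W$ inside any large reversible set, apart from a few positions.

**Lemma 3.4 (Planting).** *Let $C$ be reversible, let $\Delta=\log(|V|^n/|C|)$, and let $0<\varepsilon\le 1$. There are sets $\mathrm{Bad}(x)\subseteq\{1,\dots,n\}$ for $x\in C$, and for each non-vertical line $W$ a sub-probability measure $\nu_W$ on $C$, such that:*

1. $\mathbb E_W\,\nu_W(C)\ge1-4/\sqrt n$;
2. $\sum_x\nu_W(x)\,|\mathrm{Bad}(x)|\le 2\Delta/\log n$ *for every $W$;*
3. $\nu_W(x)\le |C|^{-1}\prod_{i\notin \mathrm{Bad}(x)}\lambda_W(x_i)$ *for every $W$ and $x\in C$.*

Both lemmas are proved in the appendix.

*Proof of Theorem 3.2.* By Lemma 3.3, the network rejects all of some reversible set $C$ with $\Delta\le B+1$. Apply Lemma 3.4 with $\varepsilon=1$, and choose $W$ with $\nu_W(C)\ge1-4/\sqrt n$.

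If $\nu_W(x)>0$, property 3 shows that $x_i\in W$ for every $i\notin\mathrm{Bad}(x)$. Since $x$ is rejected, $|\mathrm{Bad}(x)|>n/10$. Property 2 now gives

$$
\Big(1-\frac4{\sqrt n}\Big)\frac n{10}\le\frac{2(B+1)}{\log n},
$$

which implies the bound for large $n$. By (1), a network computing $\mathrm{DL}$ satisfies the hypotheses.

For the upper bound, each token writes its two coordinates into two channels of its own. The designated token then knows the whole input. ∎

### 3.4. Complexity and Efficiency Analysis

**When is PoM quadratic?** The operation count in [1] is $3ndD+(k+1)nD$ multiplications per mixer, hence at least $3nm$ for a network of size $m$. At logarithmic precision, this count is $\Omega(n^2)$ for $\mathrm{DL}$, however the channels are divided among layers. The two scans use $O(n)$ field and counter operations.

The bound extends to exact real arithmetic when weights and margins are polynomially bounded.

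**Corollary 3.5 (Real arithmetic).** *Fix the depth, the degree and Lipschitz activation functions. Consider Polymorphers with global, causal or anti-causal mixers whose widths, weights and embedded inputs are bounded by $n^{O(1)}$. If the sign of one output coordinate computes $\mathrm{DL}$ with margin $n^{-O(1)}$, then $D=\Omega(n)$.*

*Proof.* We may assume $D\le n$. By induction over the blocks, all hidden values are bounded by $n^{O(1)}$. On balls of that radius, each block is $n^{O(1)}$-Lipschitz in its input and in additive perturbations of the emitted features.

Round every emitted number to a multiple of $n^{-c}$. For a large enough constant $c$, this moves the output by less than the margin. The resulting network has type (F) with $b=O(\log n)$, so Theorem 3.2 applies. ∎

**Comparing with Communication.** A *linear decision tree* adaptively asks for the signs of real affine functions of the token histogram.

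**Corollary 3.6.** *For every split of the tokens between two parties, $\mathrm{DL}$ has deterministic communication complexity $O(\log n)$. Every linear decision tree for $\mathrm{DL}$ has depth $\Omega(n)$.*

*Proof.* The parties run Proposition 3.1 on a tree whose root separates their tokens. A decision tree of depth $m$ is a network of type (R), size $m$ and precision $2$: one token adds the constant term of each query, and the rounding map is the sign. ∎

Thus the equivalence between communication and linear queries for $f(x\oplus y)$ [9] does not extend to total functions of a sum of nonnegative histograms of fixed total size.

## 4. Random Inputs

Theorem 3.2 concerns the worst case. We now allow errors, random data and randomized networks. A *randomized* network is drawn independently of the input from a distribution on networks of budget at most $B$.

### 4.1. Detecting a Planted Line

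**Setting.** Under $P_0$, the tokens are independent and uniform on $V$. Under $P_\varepsilon$, we draw a uniform non-vertical line $W$ and then independent tokens with density $\lambda_W$. A *false alarm* is an acceptance under $P_0$, and a *miss* is a rejection under $P_\varepsilon$. Both laws are permutation invariant.

**Results.** Up to a constant factor in the exponent, nothing beats reading a subsample.

**Theorem 4.1 (Error exponent).** *Let $0<\varepsilon<1$. Every randomized network of type (F) or (R) satisfies*

$$
\Pr[\text{false alarm}]+\Pr[\text{miss}]\ \ge\ 1-\frac{2\varepsilon B}{\log n}-\frac4{\sqrt n}. \tag{2}
$$

*If its false-alarm probability is at most $1/2$, then*

$$
\Pr[\text{miss}]\ \ge\ \tfrac13(1-\varepsilon)^{6B/\log n}. \tag{3}
$$

*Conversely, for $m\le2n$, one global layer with $m$ channels of precision $\lceil\log p\rceil$ achieves false-alarm probability at most $1/n$ and miss probability at most $3(1-\varepsilon)^{\lfloor m/6\rfloor}$.*

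*Proof.* First take a deterministic network, with rejection set $R$. Apply Lemma 3.4 to each part $C$ given by Lemma 3.3. For $x\in C$, put $\nu(x)=P_0(C)\,\mathbb E_W\nu_W(x)$. Let $\kappa=2B/\log n$.

Since $R$ is a union of parts, property 1 gives

$$
a:=\nu(R)\ge(1-4/\sqrt n)\,P_0(R).
$$

The partition has entropy at most $B$, so property 2 gives

$$
\sum_x\nu(x)|\mathrm{Bad}(x)|\le\frac2{\log n}\sum_CP_0(C)\log\frac1{P_0(C)}\le\kappa .
$$

Finally, $P_\varepsilon(x)=|V|^{-n}\,\mathbb E_W\prod_i\lambda_W(x_i)$ and $\lambda_W\ge1-\varepsilon$. Property 3 therefore gives

$$
P_\varepsilon(R)\ge\sum_{x\in R}\nu(x)(1-\varepsilon)^{|\mathrm{Bad}(x)|}.
$$

For a randomized network, average these three inequalities and regard $\nu$ as a measure on pairs (network, input).

Bernoulli's inequality yields $P_\varepsilon(R)\ge a-\varepsilon\kappa$, which proves (2). If $P_0(R)\ge1/2$, then $a\ge1/3$. Jensen's inequality then yields

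$$
P_\varepsilon(R)\ge a(1-\varepsilon)^{\kappa/a}\ge\tfrac13(1-\varepsilon)^{3\kappa},
$$

which proves (3).

For the converse, copy the first $\lfloor m/2\rfloor$ tokens into the state and accept if three of them are collinear. False alarms are bounded by (1). Among the copied tokens, fix three disjoint groups of size $\lfloor m/6\rfloor$. A miss requires that one group contain no token drawn from $W$. ∎

**The Role of Randomness.** Theorem 3.2 does not extend to randomized networks with constant error. As in RANSAC [18], such a network can read two random tokens, then count the copies of the first and the tokens on their line. If $\mathrm{DL}(x)=1$, this finds a witness with probability at least $0.9\cdot0.4$. Hence $O(\log(1/\delta))$ channels give error $\delta$ on every input.

At logarithmic precision, this is optimal for $e^{-n/200}\le\delta\le1/3$. Indeed, Hoeffding's inequality gives $P_{0.95}(\mathrm{DL}=0)\le e^{-n/200}$. The miss probability is then at most $2\delta$, the false-alarm probability is at most $\delta+1/n$, and (3) applies.

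### 4.2. Hybrid and Block-Causal Networks

**Setting.** Picard et al. also use hybrids with local attention, and block-causal masks, in which a token receives the sum up to the end of its block [1]. We consider the test that accepts if one of the disjoint triples $(x_{3j-2},x_{3j-1},x_{3j})$ is collinear.

**Results.** Either addition escapes Theorem 4.1.

**Proposition 4.2.** *The triple test has false-alarm probability at most $1/n$ and miss probability at most $(1-\varepsilon^3)^{\lfloor n/3\rfloor}$. With arbitrary position-dependent tokenwise maps, it is computed by each of the following:*

1. *one scan with $O(\log n)$ bits;*
2. *a local layer showing each token its two predecessors, followed by one global channel;*
3. *a causal layer, a block-causal layer of block size 3 and a global layer, with nine $O(\log n)$-bit channels in total.*

*Proof.* The error bounds follow from (1) and from the fact that a triple drawn entirely from $W$ is collinear. The first two implementations are immediate.

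For the third, use four channels in each of the first two layers. In both layers, token $3j-1$ emits its coordinates in channels 1 and 2, and token $3j$ emits its coordinates in channels 3 and 4. All other emissions are zero. Token $3j-2$ subtracts its causal sum from its block-causal sum and obtains the other two points of its triple. A global channel then counts the collinear triples. ∎

For fixed $\varepsilon$, these models miss with probability $e^{-\Omega(n)}$. By (3), a summing network needs $B=\Omega(n\log n)$ to match them. For $\varepsilon=n^{-1/3}\log n$, both of their errors tend to zero. By (2), a summing network then needs $B=\Omega(n^{1/3})$ to beat guessing by a constant.

## 5. Conclusion

We showed that universality of the Polynomial Mixer does not make it an efficient substitute for other small-state mixers. At logarithmic precision, with global, causal or anti-causal masks, it needs $\Theta(n)$ channels to solve exactly an order-free task that two scans solve with $O(\log n)$ bits. Raising the degree does not help, and extra depth only redistributes the channels.

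On planted data, a window of three tokens removes the obstacle. Local layers can therefore be provably useful even when position carries no information. Our example uses lines over a finite field and a nonlinear recurrence. We make no claim about Euclidean line fitting or about linear state-space models.

## References

[1] D. Picard et al. PoM: A linear-time replacement for attention with the Polynomial Mixer. arXiv:2604.06129, 2026.

[2] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

[3] M. Zaheer et al. Deep Sets. *NeurIPS*, 2017.

[4] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

[5] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

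[6] C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

[7] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[8] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms*, 2010.

[9] H. Hatami, K. Hosseini, S. Lovett. Structure of protocols for XOR functions. *SIAM J. Comput.*, 2018.

[10] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.

[11] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

[12] W. Hoza, E. Pyne, S. Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. *ITCS*, 2021.

[13] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

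[14] S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[15] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[16] R. S. Boyer, J S. Moore. MJRTY: A fast majority vote algorithm. In *Automated Reasoning*, 1991.

[17] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM Trans. Database Syst.*, 2013.

[18] M. A. Fischler, R. C. Bolles. Random sample consensus. *Commun. ACM*, 1981.

[19] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.

# Supplementary Material

This appendix proves the decomposition lemma (Sec. A) and the planting lemma (Sec. B).

## A. Proof of Lemma 3.3

**Type (F).** Append a global channel in which the designated token emits the output bit and all other tokens emit zero. Let $L$ be the resulting number of layers. Partition the inputs by the list $\tau=(\tau_1,\dots,\tau_L)$ of totals over all $n$ tokens. There are at most $2^{mb+1}$ parts, and the output is constant on each.

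Fix a list $\tau$ that occurs, and extend the emission functions arbitrarily to all real arguments. The vertices at each level are lists $s=(s_1,\dots,s_L)$ of candidate partial sums.

Given $s$ at level $i-1$ and a label $v$, define $y_1,\dots,y_L$ in order. The vector $y_\ell$ is what token $i$ emits in layer $\ell$ if its input is $v$ and, in each layer $r<\ell$, it received

$$
\tau_r\ \text{(global)},\qquad s_r+y_r\ \text{(causal)},\qquad \tau_r-s_r\ \text{(anti-causal)}.
$$

Draw an edge labelled $v$ from $s$ to the vertex $s+y$ at level $i$.

There is one outgoing edge per label. For fixed $i$ and $v$, the vector $y_\ell$ depends only on $s_1,\dots,s_{\ell-1}$. Thus $s$ can be recovered from $s+y$ one layer at a time, and there is at most one incoming edge per label.

If $x$ has totals $\tau$, its true partial sums form a path from $0$ to $\tau$. Conversely, suppose that the path from $0$ labelled by $x$ ends at $\tau$. We show by induction on $\ell$ that its emissions are the true ones. If this holds in all layers $r<\ell$, then in those layers the $s_r$ are the true partial sums and $\tau_r$ is the true total. The received values used above are therefore correct, and so are the emissions in layer $\ell$. Hence $x$ has totals $\tau$.

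Keeping only the finitely many vertices on paths from $0$ to $\tau$ gives the required reversible graph.

**Type (R).** Call a nonempty set *additive* if it has the form $\{x:\sum_i\psi_i(x_i)=\tau\}$ for some maps $\psi_i:V\to\mathbb Z^r$. Additive sets are reversible, with partial sums as vertices. A nonempty intersection of finitely many additive sets is additive.

*Claim.* Let $A\subseteq V^n$ be defined by one strict or weak inequality on a sum $\sum_i\phi_i(x_i)$ of real functions. Then $V^n$ has a partition into at most $n^{12}$ additive sets, each contained in $A$ or disjoint from it.

We use the following classical fact [19]. Every subset of $\{0,1\}^N$ cut out by a half-space has the form $\{z:w\cdot z\ge\theta\}$, where $\theta$ and the entries of $w$ are integers of absolute value $2^{O(N\log N)}$.

Apply this to the one-hot encoding of $x$, for which $N=np^2\le4n^9$, and absorb $\theta$ into $\phi_1$. We may then assume that $A=\{x:\sum_i\phi_i(x_i)\ge0\}$, where the $\phi_i$ take integer values, $|\phi_i|<2^J$, and $1\le J=O(n^9\log n)$.

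For $j\ge0$, put $T_j(x)=\sum_i\lfloor\phi_i(x_i)/2^j\rfloor$. Then

$$
2T_{j+1}\le T_j\le2T_{j+1}+n. \tag{4}
$$

Call $j$ *decisive* for $x$ if $T_j\ge0$ or $T_j\le-n$. By (4), each of these two conditions passes from $j+1$ to $j$. So a decisive value $T_j$ determines whether $T_0\ge0$, that is, whether $x\in A$.

Let $j$ be the largest decisive index in $\{1,\dots,J\}$, or $0$ if there is none. The *signature* of $x$ is $(j,T_j(x),T_{j+1}(x))$. It determines whether $x\in A$.

We always have $-n\le T_{j+1}\le0$. For $j<J$ this holds because $j+1$ is not decisive, and for $j=J$ because $|\phi_i|<2^J$. By (4), there are at most $(J+1)(n+1)^2\le n^{12}$ signatures.

If a signature $(j,t,t')$ occurs, the inputs with that signature are exactly those with $T_j=t$ and $T_{j+1}=t'$. Indeed, these equations make $j$ decisive when $j\ge1$. When $j<J$, they make $j+1$, and hence every larger index, not decisive. This set is additive, which proves the claim.

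Now partition the inputs by their $m$ rounded totals. There are at most $2^{mb}$ classes. Fix one, and substitute its rounded totals into the emission functions, so that each emission depends only on $i$ and $x_i$.

By induction over the layers, $x$ belongs to the class exactly when each of the resulting $m$ sums rounds to its prescribed value. Rounding is monotone, so these conditions amount to at most $2m$ inequalities. Intersecting the partitions given by the claim splits the class into at most $n^{24m}$ additive sets.

Within the class, the output is a function of the input of the designated token. Splitting by its value adds one more additive equation. The total number of parts is at most $2^{mb}\cdot n^{24m}\cdot2=2^B$. ∎

## B. Proof of Lemma 3.4

Fix a reversible graph for $C$, and identify each $x\in C$ with its unique path. For a uniform element of $C$, let $\mu(s)$ be the probability of visiting vertex $s$, and let $\pi(e)$ be the probability of using edge $e$. For an edge $e$ from $s$ to $s'$, define

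$$
q^+(e)=\frac{\pi(e)}{\mu(s)},\qquad q^-(e)=\frac{\pi(e)}{\mu(s')}.
$$

By reversibility, $q^+$ on the edges leaving a vertex is a probability distribution on labels, and so is $q^-$ on the edges entering a vertex.

Call $e$ *bad* if $\max(q^+(e),q^-(e))>3n/|V|$, and *good* otherwise. Let $\mathrm{Bad}(x)$ be the set of steps at which the path of $x$ uses a bad edge.

**Step 1: Few edges are bad.** Let $A(s)$ count the paths from the source to $s$, and $Z(s)$ those from $s$ to the sink. Then $\mu(s)=A(s)Z(s)/|C|$ and $\pi(e)=A(s)Z(s')/|C|$. Hence $q^+(e)=Z(s')/Z(s)$ and $q^-(e)=A(s)/A(s')$. Along every source–sink path, both products telescope:

$$
\prod_e q^+(e)=\prod_e q^-(e)=\frac1{|C|}. \tag{5}
$$

Taking logarithms and averaging over paths gives, for either sign,

$$
\sum_e\pi(e)\ln\big(|V|\,q^\pm(e)\big)=\Delta\ln2. \tag{6}
$$

Let $q$ be any probability distribution on $V$, and put $\rho=|V|q$. The function $\rho\ln\rho-\rho+1$ is nonnegative, and it is at least $\rho\ln n$ when $\rho>3n$. Therefore

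$$
\sum_vq(v)\ln\rho(v)=\frac1{|V|}\sum_v\big(\rho\ln\rho-\rho+1\big)(v)\ \ge\ \ln n\sum_{v:\rho(v)>3n}q(v).
$$

Apply this to $q^+$ at every vertex other than the sink, and to $q^-$ at every vertex other than the source. Summing with weights $\mu(s)$ and using (6), we obtain

$$
\sum_{e\text{ bad}}\pi(e)\le\frac{2\Delta}{\log n}. \tag{7}
$$

**Step 2: Planting on good edges almost conserves flow.** Give an edge with label $v$ the weight $w(e)=\lambda_W(v)$ if it is good, and $w(e)=1$ if it is bad. Put

$$
\mathrm{out}(s)=\sum_{e\text{ leaving }s}\pi(e)w(e),\qquad \mathrm{in}(s)=\sum_{e\text{ entering }s}\pi(e)w(e),
$$

with the convention $\mathrm{in}(\text{source})=1$.

Fix a vertex $s$ other than the sink. Let $\theta(v)=q^+(e)$ if a good edge $e$ with label $v$ leaves $s$, and let $\theta(v)=0$ otherwise. Then

$$
\frac{\mathrm{out}(s)}{\mu(s)}-1=\varepsilon\big(p\,\theta(W)-\theta(V)\big).
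$$

Each point lies on $W$ with probability $1/p$. Two distinct points both lie on $W$ with probability $1/p^2$ or $0$. Thus $p\,\theta(W)$ has mean $\theta(V)$, and its variance is at most

$$
p\sum_v\theta(v)^2\le p\cdot\frac{3n}{p^2}\le\frac3{n^3}.
$$

The same argument applies to $q^-$ on the entering edges. By the Cauchy–Schwarz inequality,

$$
\mathbb E_W\Big[\,|\mathrm{out}(s)-\mu(s)|+|\mathrm{in}(s)-\mu(s)|\,\Big]\le2\sqrt3\,n^{-3/2}\mu(s). \tag{8}
$$

**Step 3: Following the planted flow.** Fix $W$, and let $M(s)=\max\{\mu(s),\mathrm{in}(s),\mathrm{out}(s)\}$. Start a random walk at the source. From a vertex $s$ other than the sink, it takes the outgoing edge $e$ with probability $\pi(e)w(e)/M(s)$, and it dies with the remaining probability. Let $\nu_W(x)$ be the probability that it reaches the sink along $x$.

Let $r(s)$ be the probability that the walk visits $s$. We claim that

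$$
r(s)\le\mathrm{in}(s),\qquad \Pr[\text{the walk uses }e]\le\pi(e)w(e). \tag{9}
$$

The first inequality holds at the source. If it holds at $s$, then $r(s)\le M(s)$, which gives the second inequality for the edges leaving $s$. Summing over entering edges gives the first inequality at the next level. This proves (9).

The probability of dying at $s$ is

$$
r(s)\Big(1-\frac{\mathrm{out}(s)}{M(s)}\Big)\le M(s)-\mathrm{out}(s)\le|\mathrm{out}(s)-\mu(s)|+|\mathrm{in}(s)-\mu(s)|.
$$

The masses $\mu(s)$ sum to $1$ on each of the $n$ levels before the sink. By (8), the probability of dying, averaged over $W$, is at most $2\sqrt{3/n}\le4/\sqrt n$. This is property 1.

By (9), the walk uses a bad edge $e$ with probability at most $\pi(e)$. Summing over bad edges and applying (7) gives property 2.

Finally, $M(s)\ge\mu(s)$, so each step has probability at most $q^+(e)w(e)$. Multiplying along the path of $x$ and applying (5) gives property 3. ∎
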